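\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\RSDP}{\mathcal{R}^{\mathrm{SDP}}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
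\newtheorem*{rem*}{Remark}

\title{A Short Proof of Channel Independence for Linear Convolutional Networks with Bounded Weight Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Jagadeesan, Razenshteyn, and Gunasekar on two layer linear convolutional networks with one input channel. The theorem says that, for every kernel size, the least squared $\ell_2$ norm of weights realizing a given predictor equals the value of a semidefinite program (SDP) that does not involve the number $C$ of output channels. The original proof combines the KKT conditions of the SDP with a factorization of polynomials through their roots. Ours applies one rotation and one shift to a network whose filter weights sit as early in the kernel as possible. We also settle two further points: (a) with $R$ input channels, the same argument shows that the SDP is tight for all $C\ge R$, as those authors conjectured; (b) for two-dimensional inputs, the analogous theorem fails already for $2\times2$ kernels.
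\end{abstract}

\section{Introduction}\label{sec:intro}

Training often controls the $\ell_2$ norm of the weights of a network, either explicitly through weight decay or implicitly through gradient descent \citep{LL20}. The effect on the learned function is described by the \emph{induced regularizer}, which assigns to each function the least squared norm of weights that realize it. This quantity depends on the architecture even when all activations are linear.

\citet{JRG22} studied it for two layer linear convolutional networks. Their main theorem says that when the input has one channel, extra output channels never make a predictor cheaper. Their proof passes to a semidefinite program (SDP), uses its KKT conditions in the Fourier domain to reduce the claim to an identity between convolutions, and obtains that identity by pairing up the complex roots of a polynomial. We ask: \emph{can the extra channels be removed by working directly on the weights?}

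\subsection{Our contribution}

We show that they can, which gives a half-page proof of the following result for all input dimensions, kernel sizes, and widths.

\begin{theorem}[Informal; \citealp{JRG22}]\label{thm:informal}
On inputs with one channel, a two layer linear convolutional network with one output channel has the same induced regularizer as one with any number of output channels. This regularizer is the value of an SDP.
\end{theorem}

\paragraph{Proof technique.}
Two operations preserve both the predictor and the weight norm. We may mix the output channels by an orthogonal matrix. And if a filter begins with a zero, we may move it one step to the left while moving its second layer weights one step to the right. The first operation can always make all filters but one begin with a zero. So in a network whose filter weights are already as far to the left as possible, all filters but one must vanish. Such a network exists by compactness. The argument needs no duality, no Fourier analysis, and no polynomials.

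\paragraph{Extension to multi-channel inputs.}
For $R$ input channels, $C$ output channels, and kernel size $K$, \citet{JRG22} proved that their SDP is tight when $C\ge RK$ and conjectured that $C\ge R$ is enough. Replacing ``all but one'' by ``all but $R$'' above proves this conjecture (Theorem~\ref{thm:multi}).

\paragraph{Two-dimensional inputs.}
Theorem~\ref{thm:informal} is stated and proved in \citet{JRG22} for one-dimensional signals. A footnote there asserts, without proof, that the results carry over to images. We show that this theorem does not (Proposition~\ref{prop:2d}).

\subsection{Related Work}\label{sec:related}

\citet{GLSS18} showed that with one output channel and a kernel as long as the input, the induced regularizer is proportional to the $\ell_1$ norm of the Fourier transform. \citet{PE20} gave convex formulations of two layer networks that are exact once the width passes a threshold depending on the data. \citet{DKS21} computed induced regularizers for several linear architectures, and \citet{OP26} develop a general theory of such costs. We know of no published proof of Theorem~\ref{thm:informal} other than the original one, and of no earlier proof of the multi-channel conjecture.

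The ideas we use come from spectral factorization. A rotation followed by a shift is the basic step of the Schur algorithm \citep[see][]{SK01}, and a similar step appears in the proof of the matrix Fej\'er--Riesz theorem by \citet{E10}. Selecting the filter whose energy comes earliest is the minimum energy delay property of minimum-phase filters, associated with Robinson \citep[see][]{OS89}. Closest to our argument is the construction of spectral factors from extremal Gram matrices by \citet{MW02} and \citet[Section~2.6.1]{D07}. We borrow these ideas but invoke none of these results. Section~\ref{sec:comparison} explains what is different here.

\subsection{Notation}

We follow the notation of \citet{JRG22}. Thus $[n]=\{0,\dots,n-1\}$, the $k$th row and $c$th column of a matrix $\U$ are $\U[k,:]$ and $\U[:,c]$, and $\|\cdot\|$ is the $\ell_2$ norm of the entries of an array. Throughout, $1\le K\le D$. Positions in inputs, predictors, and second layer weights are read modulo $D$. Positions in a filter are ordinary integers in $[K]$.

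\begin{definition}[Circular convolution]
A filter $\bu\in\bR^K$ acts on a signal $\x\in\bR^D$ by
\[
(\bu\star\x)[d]=\frac1{\sqrt D}\sum_{k\in[K]}\bu[k]\,\x[d+k],\qquad d\in[D].
\]
\end{definition}

\subsection{Multi-channel linear convolutional network}

A network with $C$ output channels has filters $\U\in\bR^{K\times C}$ and second layer weights $\V\in\bR^{D\times C}$. It maps $\x\in\bR^D$ to $\sum_{c}\langle\V[:,c],\U[:,c]\star\x\rangle$. Collecting the coefficient of each $\x[d]$ writes this output as $\langle w(\U,\V),\x\rangle$, where
\begin{equation}\label{eq:w}
w(\U,\V)[d]=\frac1{\sqrt D}\sum_{c\in[C]}\sum_{k\in[K]}\U[k,c]\,\V[d-k,c].
\end{equation}
We say that $(\U,\V)$ \emph{realizes} the predictor $w(\U,\V)$ at \emph{cost} $\|\U\|^2+\|\V\|^2$.

\section{Induced regularizer and its SDP formulation}\label{sec:sdp}

The induced regularizer of $\w\in\bR^D$ is
\begin{equation}\label{eq:R}
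\R_{K,C}(\w)=\min_{\U\in\bR^{K\times C},\;\V\in\bR^{D\times C}}\ \|\U\|^2+\|\V\|^2
\quad\text{s.t.}\quad w(\U,\V)=\w.
\end{equation}
For $\M\in\bR^{K\times D}$, put $\sigma(\M)[d]=\frac1{\sqrt D}\sum_{k\in[K]}\M[k,d-k]$, so that \eqref{eq:w} reads $w(\U,\V)=\sigma(\U\V^\top)$. For a real symmetric matrix $\Z$ of order $K+D$, let $\Z_{12}$ be its upper right $K\times D$ block. The SDP relaxation of \eqref{eq:R} is
\begin{equation}\label{eq:sdp}
\RSDP_K(\w)=\min_{\Z\succcurlyeq0}\ \tr\Z\quad\text{s.t.}\quad\sigma(\Z_{12})=\w.
\end{equation}
\citet{JRG22} write these same constraints in the Fourier basis; Appendix~\ref{app:fourier} records the change of basis. The two problems are linked by the matrix
\begin{equation}\label{eq:lift}
\Z=\begin{bmatrix}\U\\ \V\end{bmatrix}\begin{bmatrix}\U\\ \V\end{bmatrix}^{\top},
\qquad\text{for which}\qquad \tr\Z=\|\U\|^2+\|\V\|^2,\quad \sigma(\Z_{12})=w(\U,\V).
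\end{equation}

\begin{rem*}
Both problems are feasible: take $\U[0,0]=\sqrt D$, $\V[:,0]=\w$, and all other weights zero. Both minima are attained, since the feasible points with objective at most a given value form a compact set.
\end{rem*}

\section{Main result: tightness of the SDP relaxation}\label{sec:main}

The formal version of Theorem~\ref{thm:informal} is the following \citep[Section~3.1]{JRG22}.

\begin{theorem}[SDP tightness]\label{thm:main}
For all $1\le K\le D$, all $C\ge1$, and all $\w\in\bR^D$, we have $\R_{K,C}(\w)=\RSDP_K(\w)$.
\end{theorem}

We deduce it from a lemma that applies to every network, optimal or not.

\begin{lemma}[Channel reduction]\label{lem:reduce}
Let $L\ge1$, $\U^\circ\in\bR^{K\times L}$, and $\V^\circ\in\bR^{D\times L}$. There are $\bu\in\bR^K$ and $\bv\in\bR^D$ with $w(\bu,\bv)=w(\U^\circ,\V^\circ)$, $\|\bu\|\le\|\U^\circ\|$, and $\|\bv\|\le\|\V^\circ\|$.
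\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Lemma~\ref{lem:reduce}]
By \eqref{eq:lift}, $\RSDP_K(\w)\le\R_{K,C}(\w)$. Conversely, an optimal $\Z$ is positive semidefinite, so it has the form \eqref{eq:lift} for a network with $K+D$ channels. This network realizes $\w$ at cost $\RSDP_K(\w)$. Reduce it to one channel by Lemma~\ref{lem:reduce} and append $C-1$ zero channels.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
The $L$-channel networks $(\U,\V)$ with $w(\U,\V)=w(\U^\circ,\V^\circ)$, $\|\U\|\le\|\U^\circ\|$, and $\|\V\|\le\|\V^\circ\|$ form a nonempty compact set $S$. Choose $(\U,\V)\in S$ minimizing the \emph{delay}
\[
T(\U)=\sum_{k\in[K]}k\,\|\U[k,:]\|^2 .
\]

\noindent\textbf{Step 1. Rotate.}
If $\Q\in\bR^{L\times L}$ is orthogonal, then $(\U\Q,\V\Q)$ has the same product $\U\V^\top$ and the same row norms as $(\U,\V)$, so it is also a minimizer in $S$. Choosing the last $L-1$ columns of $\Q$ orthogonal to the row $\U[0,:]$, we may therefore assume that $\U[0,c]=0$ for all $c\ge1$.

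\medskip
\noindent\textbf{Step 2. Shift.}
Fix $c\ge1$, and form $(\U',\V')$ by changing channel $c$ alone:
\[
\U'[:,c]=\big(\U[1,c],\dots,\U[K-1,c],0\big),\qquad \V'[d,c]=\V[d-1,c]\quad(d\in[D]).
\]
Because $\U[0,c]=0$, the norms are unchanged, and for every $d$,
\begin{equation}\label{eq:shift}
\sum_{k=0}^{K-1}\U'[k,c]\,\V'[d-k,c]
=\sum_{k=0}^{K-2}\U[k+1,c]\,\V[d-k-1,c]
=\sum_{k=0}^{K-1}\U[k,c]\,\V[d-k,c].
\end{equation}
Hence $(\U',\V')\in S$ by \eqref{eq:w}. Every nonzero entry of the filter $\U[:,c]$ has moved from a position $k$ to position $k-1$, so
\[
T(\U')=T(\U)-\|\U[:,c]\|^2 .
\]
Minimality forces $\U[:,c]=0$. As this holds for every $c\ge1$, only channel $0$ contributes to \eqref{eq:w}, and we take $\bu=\U[:,0]$ and $\bv=\V[:,0]$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The rest of the main text gives consequences and comparisons.

\subsection{Implications of Lemma~\ref{lem:reduce}}

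Most of the original proof is spent on the following identity. In our development it is a consequence and is not needed for the theorem. The short derivation is in Appendix~\ref{app:additive}.

\begin{corollary}\label{cor:additive}
Given $\ba,\bb\in\bR^K$, some $\bu\in\bR^K$ satisfies $\bu\star\bu=\ba\star\ba+\bb\star\bb$. Here the right argument of each $\star$ is padded with zeros to length $D$.
\end{corollary}

\subsection{Connection to previous work}\label{sec:comparison}

\paragraph{Comparison to \citet{JRG22}.}
Their proof has two stages. One finds a single filter with the same autocorrelation as all the filters together, which is Corollary~\ref{cor:additive}. This requires a reduction to $D=2K-1$, a study of multiplicities of roots on the unit circle, a partition of the roots into reciprocal and conjugate groups, and a check on the sign of a leading coefficient. The other stage builds a second layer for that filter from an optimal dual solution of the SDP. Neither stage occurs in our proof.

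\paragraph{Comparison to proofs through spectral factorization.}
Corollary~\ref{cor:additive} also follows from the classical Fej\'er--Riesz theorem, by which a nonnegative trigonometric polynomial is the squared modulus of a polynomial of the same degree \citep{F16,DR09}. One can shorten the original proof by quoting that theorem, defining the second layer by division in the Fourier domain, and bounding its norm by Cauchy--Schwarz. The difficulty then lies inside the quoted theorem.

The first stage can also be done without roots. Among the positive semidefinite matrices with prescribed sums along all diagonals, the one with the largest top left entry has rank at most one (\citealp{MW02}; \citealp[Section~2.6.1]{D07}; see also \citealp[Section~4.2]{HES16}). One sees this by splitting off a rank one term and sliding the Schur complement up the diagonal, which is a rotation and a shift in the language of Gram matrices. That argument preserves the autocorrelation of the filters, so the second stage must still be added to it.

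Our observation is that the move is a symmetry of the whole network once the second layer is shifted in the opposite direction. It therefore preserves the predictor itself. Autocorrelations never have to be introduced, and the second stage disappears. Minimizing the delay, instead of maximizing the first entry, also makes a single shift sufficient, however many leading zeros a filter has.

\section{Networks with multi-channel inputs}\label{sec:multi}

For inputs in $\bR^{D\times R}$, the network has one matrix of filters $\U_r\in\bR^{K\times C}$ for each input channel $r\in[R]$, and a common second layer $\V\in\bR^{D\times C}$. It realizes the predictor $\W\in\bR^{D\times R}$ with columns $\W[:,r]=w(\U_r,\V)$, at cost $\sum_r\|\U_r\|^2+\|\V\|^2$. The induced regularizer $\R_{K,C,R}(\W)$ is the least cost of realizing $\W$, or $+\infty$ if $\W$ cannot be realized.

The SDP variable $\Z$ now has order $RK+D$. Let $\Z^{(r)}$ be its $K\times D$ block in rows $rK,\dots,rK+K-1$ and the last $D$ columns. Then
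\begin{equation}\label{eq:sdpmulti}
\RSDP_{K,R}(\W)=\min_{\Z\succcurlyeq0}\ \tr\Z\quad\text{s.t.}\quad\sigma(\Z^{(r)})=\W[:,r]\ \text{ for all } r\in[R].
\end{equation}
The next statement is the conjecture in \citet[Section~4.3]{JRG22}.

\begin{theorem}\label{thm:multi}
For all $1\le K\le D$, all $C\ge R$, and all $\W\in\bR^{D\times R}$, we have $\R_{K,C,R}(\W)=\RSDP_{K,R}(\W)$.
\end{theorem}

\paragraph{Proof sketch.}
There are now $R$ leading rows $\U_r[0,:]$, and one rotation confines all of them to the first $R$ channels. Every other channel can then be shifted, so its filters vanish when the total delay is minimal. Appendix~\ref{app:multi} gives the full proof.

\begin{rem*}
No smaller threshold works for all $D$, whatever the kernel size. If $C<R$ and $D>R(R-1)K$, the network has $C(RK+D)<RD$ parameters. The predictor is a polynomial function of the parameters, so the realizable predictors have measure zero in $\bR^{D\times R}$. Thus $\R_{K,C,R}$ is infinite almost everywhere, while $\RSDP_{K,R}$ is finite everywhere.
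\end{rem*}

\section{Networks with two-dimensional inputs}\label{sec:2d}

Consider $D_1\times D_2$ images with one input channel and $2\times2$ kernels, and put $D=D_1D_2$. Equations \eqref{eq:w} and \eqref{eq:R} apply with $k\in\{0,1\}^2$ and $d\in\mathbb{Z}_{D_1}\times\mathbb{Z}_{D_2}$. Write $\R_{2\times2,C}$ for the resulting regularizer.

\begin{proposition}\label{prop:2d}
Let $D_1,D_2\ge3$. Let $\sqrt D\,\w$ equal $4$ at $(0,0)$, equal $1$ at $(\pm1,0)$ and $(0,\pm1)$, and vanish elsewhere. Then $\R_{2\times2,C}(\w)=8$ for every $C\ge2$, but $\R_{2\times2,1}(\w)>8$.
\end{proposition}

The proof is in Appendix~\ref{app:2d}. The example reflects the well-known failure of the Fej\'er--Riesz theorem in two variables \citep[see][Section~5]{DR09}.

\section{Discussion}

Channel independence follows from two symmetries of the network, and the proof shows where the number of channels comes from. Before a channel can be shifted, its filter entries at the left edge of the kernel must be zero, and a rotation achieves this for all channels except one per edge entry. The edge has one entry for signals with one channel, and $R$ entries for signals with $R$ channels. For images the edge is a whole side of the kernel, and one channel no longer suffices. It would be interesting to find the exact width at which the induced regularizer stabilizes for $K\times K$ kernels.

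\appendix

\section{Appendix for Section~\ref{sec:sdp}: The SDP in the Fourier basis}\label{app:fourier}

We check that \eqref{eq:sdp} is the program defined by \citet{JRG22}. Let $\F[d,j]=D^{-1/2}e^{-2\pi i dj/D}$ and $\widehat\w=\F\w$, and define $\B_d\in\mathbb{C}^{K\times D}$ by $\B_d[k,j]=\overline{\F[d,k]\,\F[d,j]}$. Their program minimizes $\tr\Z$ over real $\Z\succcurlyeq0$ subject to
\[
\langle\Z,\A_d^{\mathrm{real}}\rangle=2\operatorname{Re}\widehat\w[d],\qquad
\langle\Z,\A_d^{\mathrm{img}}\rangle=2\operatorname{Im}\widehat\w[d]\qquad(d\in[D]).
\]
The inner product conjugates its second argument, and $\A_d^{\mathrm{real}}$ and $\A_d^{\mathrm{img}}$ are the Hermitian matrices with zero diagonal blocks and upper right blocks $\B_d$ and $i\B_d$.\footnote{The display in their Section~3 omits a conjugation in the lower left blocks. We use the Hermitian matrices, as their derivation requires and as their Section~4.2 specifies.} The left sides are twice the real and imaginary parts of
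\[
\langle\Z_{12},\B_d\rangle=\sum_{k,j}\Z_{12}[k,j]\,\F[d,k]\,\F[d,j]
=\frac1{\sqrt D}\sum_{k,j}\Z_{12}[k,j]\,\F[d,k+j]
=\big(\F\sigma(\Z_{12})\big)[d].
\]
So the constraints say $\F\sigma(\Z_{12})=\F\w$, that is, $\sigma(\Z_{12})=\w$. The same computation on each block $\Z^{(r)}$ identifies \eqref{eq:sdpmulti} with their multi-channel program.

\section{Proof of Corollary~\ref{cor:additive}: Sums of autocorrelations}\label{app:additive}

For a filter $\bu$, define its reflection $\check\bu\in\bR^D$ by $\check\bu[-k]=\bu[k]$ at each filter position $k$, with all other entries zero. By \eqref{eq:w}, $w(\bu,\check\bu)=\bu\star\bu$ and $\langle\check\bu,\bv\rangle=\sqrt D\,w(\bu,\bv)[0]$ for every $\bv\in\bR^D$. Expanding the square gives
\begin{equation}\label{eq:square}
\|\bu\|^2+\|\bv\|^2=2\sqrt D\,w(\bu,\bv)[0]+\|\bv-\check\bu\|^2 .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:additive}]
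The network with the two channels $(\ba,\check\ba)$ and $(\bb,\check\bb)$ realizes $\w=\ba\star\ba+\bb\star\bb$, and by \eqref{eq:square} its cost is $2\sqrt D\,\w[0]$. Lemma~\ref{lem:reduce} gives one channel $(\bu,\bv)$ realizing $\w$ at no greater cost. Then \eqref{eq:square} forces $\bv=\check\bu$, so $\w=\bu\star\bu$.
\end{proof}

\section{Proof of Theorem~\ref{thm:multi}: SDP tightness for multi-channel inputs}\label{app:multi}

\begin{proof}
Given a network realizing $\W$, stack $\U_0,\dots,\U_{R-1},\V$ into a matrix $\M$. Then $\M\M^\top$ is feasible for \eqref{eq:sdpmulti}, and its trace is the cost of the network. Hence $\RSDP_{K,R}(\W)\le\R_{K,C,R}(\W)$. Both are finite, since $R$ channels realize $\W$ with $\V=\W$, $\U_r[0,r]=\sqrt D$, and all other filter entries zero.

Conversely, factor an optimal $\Z$ as $\M\M^\top$, where $\M$ has $L=RK+D$ columns. This shows that the compact set $S$ of $L$-channel networks realizing $\W$ at cost at most $\RSDP_{K,R}(\W)$ is nonempty. Choose a member of $S$ minimizing $\sum_rT(\U_r)$.

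The rows $\U_r[0,:]$ span a subspace of $\bR^L$ of dimension at most $R$, so some orthogonal matrix $\Q$ has its last $L-R$ columns orthogonal to all of them. Multiplying $\V$ and every $\U_r$ by $\Q$ on the right preserves all products $\U_r\V^\top$ and all row norms. We may therefore assume that $\U_r[0,c]=0$ for all $r\in[R]$ and $c\ge R$.

Fix $c\ge R$. As in Step~2 of Lemma~\ref{lem:reduce}, shift column $c$ of every $\U_r$ one step to the left, and shift column $c$ of $\V$ cyclically one step to the right. The cost is unchanged, and \eqref{eq:shift} holds for each $r$, so the new network lies in $S$. The total delay has dropped by $\sum_r\|\U_r[:,c]\|^2$, so minimality gives $\U_r[:,c]=0$ for all $r$.

The first $R$ channels thus realize $\W$ at cost at most $\RSDP_{K,R}(\W)$. Appending $C-R$ zero channels finishes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:2d}: Two-dimensional inputs}\label{app:2d}

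\begin{proof}
The definition of $\check\bu$ and the identity \eqref{eq:square} apply unchanged with two-dimensional positions. Summing \eqref{eq:square} over channels shows that every network realizing $\w$ costs at least $2\sqrt D\,\w[(0,0)]=8$. Also, by \eqref{eq:w},
\begin{equation}\label{eq:auto}
\sqrt D\,w(\bu,\check\bu)[d]=\sum_{k-k'=d}\bu[k]\,\bu[k'],
\end{equation}
where $k,k'\in\{0,1\}^2$. The nine possible differences $k-k'$ remain distinct in $\mathbb{Z}_{D_1}\times\mathbb{Z}_{D_2}$ because $D_1,D_2\ge3$.

Let $\ba$ and $\bb$ be the indicator vectors of $\{(0,0),(1,0)\}$ and $\{(0,0),(0,1)\}$. By \eqref{eq:auto}, the channels $(\ba,\check\ba)$ and $(\bb,\check\bb)$ together realize $\w$, at cost $8$. This proves the claim for $C\ge2$.

For $C=1$ the minimum is attained, as in Section~\ref{sec:sdp}. Suppose that $(\bu,\bv)$ realizes $\w$ at cost $8$. Then $\bv=\check\bu$ by \eqref{eq:square}. Let $\alpha,\beta,\gamma,\delta$ be the entries of $\bu$ at $(0,0),(0,1),(1,0),(1,1)$. Evaluating \eqref{eq:auto} at $d=(1,1),(1,-1),(0,1),(1,0)$ gives
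\[
\alpha\delta=0,\qquad\beta\gamma=0,\qquad\alpha\beta+\gamma\delta=1,\qquad\alpha\gamma+\beta\delta=1 .
\]
Multiplying the last two equations yields $1=\beta\gamma(\alpha^2+\delta^2)+\alpha\delta(\beta^2+\gamma^2)=0$, a contradiction. Hence $\R_{2\times2,1}(\w)>8$.
\end{proof}

\end{document}
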